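\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{pro}[teo]{Proposition}
\newtheorem{de}[teo]{Definition}
\newtheorem{con}[teo]{Condition}
\theoremstyle{definition}
\newtheorem{re}[teo]{Remark}
\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclareMathOperator{\PP}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\integer}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}

\title{\bf Exact and approximate product equilibria for a General Balls into Bins dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the General Repeated Balls into Bins process $N$ balls occupy $L$ bins. At every step each non-empty bin releases one ball, and the released balls are redistributed by a symmetric random rule. We classify the rules, depending only on the number of released balls, whose invariant measure has product form with weights independent of $N$ and positive at $0$ and $1$. The Fermi-Dirac rule is the only one if and only if $L\geq8$. The Bose-Einstein rule misses product form by a single ball: if its P\'olya urn starts with one extra ball, labeled by a random non-empty bin, the uniform measure is exactly invariant. We deduce that, for large $L$ and every $N$, the equilibrium of the unmodified Bose-Einstein dynamics is within $C/\sqrt{N+L}$ of the uniform measure, in $L^2$ and in total variation on the whole configuration space. The $L^2$ bound has the right order for all $N\geq L$.
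\end{abstract}

\section{Introduction}

Conservative particle systems updated one site at a time often have product invariant measures, as closed queueing networks do \cite{Go:Ne}. For parallel updates this is much less common. Product forms are known for networks with batch services \cite{He:Ta} and for mass transport models \cite{EMZ1,EMZ2}, where they rest on a special structure of the law of the released mass. We study a system in which the release is deterministic and only the routing can be chosen.

The system is the \emph{General Repeated Balls into Bins} (GRBB) process of Cancrini and Posta \cite{Ca:Po}. There are $N$ balls in $L$ bins. At every step each non-empty bin releases one ball, and the released balls go back into the bins according to a random occupancy vector. The three examples of \cite{Ca:Po} take this vector from the Fermi-Dirac, Maxwell-Boltzmann or Bose-Einstein statistics.

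The Maxwell-Boltzmann case was introduced in \cite{Be}. For it one knows propagation of chaos \cite{Ca:Po:0}, the order of the mixing time \cite{Ca:Po:1} and the order of the maximum load \cite{Lo:Sa}, but no formula for the invariant measure. For general rules, \cite{Ca:Po} proves quantitative propagation of chaos on finite time intervals and makes two observations on equilibrium. The Fermi-Dirac rule has the Fermi-Dirac statistics as invariant measure. For the Bose-Einstein rule the limiting nonlinear process has a geometric stationary law; see \cite{Be:Az,Ma} for the underlying property of a single queue. The geometric law is also the one site limit of the Bose-Einstein statistics, that is, of the uniform measure on configurations.

This suggests two questions. Which rules have a product equilibrium? Does the Bose-Einstein rule reproduce its own statistics, jointly in all the bins?

We answer the first question for symmetric rules that depend only on the number of released balls, and for weights that do not depend on $N$ and are positive at $0$ and $1$. Rules other than Fermi-Dirac exist exactly when $L\leq7$, and a rule with uniform equilibrium exists exactly when $L\leq3$ (Theorem~\ref{teo:cl}).

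This obstruction disappears if the symmetry is broken very slightly. The Bose-Einstein rule draws the destinations from a P\'olya urn that starts with one ball for each bin. If a uniformly chosen non-empty bin gets a second ball in the urn, the transition matrix becomes doubly stochastic for all $L$ and $N$. A weighted version has the Gordon-Newell measure $\prod_x\rho_x^{\eta_x}$ as exact equilibrium, for arbitrary positive $\rho_x$ (Theorem~\ref{teo:ex}).

We use this solvable chain to answer the second question. For large $L$ and every $N$, the stationary density of the Bose-Einstein GRBB process with respect to the uniform measure is within $C/\sqrt{N+L}$ of $1$ in $L^2$. This order is attained whenever $N\geq L$ (Theorem~\ref{teo:eq}). Unlike a propagation of chaos estimate, this bound concerns the joint law of all $L$ bins, and it needs no restriction on the density $N/L$.

Section~\ref{sec:cl} contains the definitions and the classification. Section~\ref{sec:urn} treats the modified urn, and Section~\ref{sec:eq} the equilibrium of the Bose-Einstein dynamics.

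\section{Construction and classification result}
\label{sec:cl}

Throughout $L\geq2$. For $\eta\in\integer_+^L$ put $|\eta|:=\sum_x\eta_x$, and let $\Omega_N:=\{\eta\in\integer_+^L\colon|\eta|=N\}$. We write $\delta_x$ for the $x$-th unit vector, $\delta_S:=\sum_{x\in S}\delta_x$, and
\[
S(\eta):=\{x\colon\eta_x>0\},\quad K(\eta):=|S(\eta)|,\quad Z(\eta):=L-K(\eta),\quad \eta^-:=\eta-\delta_{S(\eta)}.
\]
For $z=(z_1,\dots,z_L)$ let $z^b:=\prod_xz_x^{b_x}$ and $z^S:=\prod_{x\in S}z_x$. The elementary symmetric polynomials are denoted by $e_k(z)$, and $(L)_k:=L!/(L-k)!$. The letters $c,C$ stand for positive constants, independent of both $L$ and $N$, whose value may change from line to line.

\subsection{Product invariant measures of the GRBB process}

\begin{de}
A \emph{rule} is a family $\nu=(\nu_K)_{K=0}^L$, where $\nu_K$ is a probability measure on $\Omega_K$ invariant under permutations of the bins. The GRBB process with rule $\nu$ is the Markov chain that moves from $\eta$ to $\eta^-+B$, with $B\sim\nu_{K(\eta)}$.
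\end{de}

We identify $\nu_K$ with the homogeneous polynomial $\nu_K(z):=\sum_b\nu_K(\{b\})z^b$. Product form is meant in the following sense.

\begin{con}
\label{con:pf}
There is $f\colon\integer_+\to[0,+\infty)$, with $f(0)=f(1)=1$, such that the measure $\prod_xf(\eta_x)$ is invariant on $\Omega_N$ for every $N$.
\end{con}

Any weights with $f(0),f(1)>0$ can be normalized in this way, since replacing $f(n)$ by $\alpha\beta^nf(n)$ multiplies the measure on $\Omega_N$ by a constant.

For $\theta\geq0$ define homogeneous polynomials $\nu_K^\theta$ of degree $K$ by
\begin{equation}
\label{eq:nu}
\sum_{K\geq0}\frac{\nu^\theta_K(z)}{K!}=\frac{\Lambda((1-\theta)z)}{\Lambda(-\theta z)},
\qquad
\Lambda(z):=\sum_{k=0}^L\frac{e_k(z)}{(L)_k}.
\end{equation}
As $\Lambda(s,\dots,s)=e^s+O(s^{L+1})$, we have $\nu_K^\theta(1,\dots,1)=1$ for $K\leq L$. Thus $\nu^\theta:=(\nu_K^\theta)_{K=0}^L$ is a rule exactly when its coefficients are non-negative. We then call $\theta$ \emph{admissible}. The value $\theta=0$ is always admissible, because $\nu^0_K=e_K/\binom LK$ is the Fermi-Dirac statistics.

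\begin{teo}
\label{teo:cl}
A rule satisfies Condition~\ref{con:pf} if and only if it equals $\nu^\theta$ for an admissible $\theta$. In that case $f(n)=\theta^{n-1}$ for $n\geq2$. Moreover:
\begin{enumerate}
\item every admissible $\theta$ lies in $[0,1]$;
\item there is an admissible $\theta>0$ if and only if $L\leq7$;
\item the value $\theta=1$, which gives the uniform measure, is admissible if and only if $L\leq3$.
\end{enumerate}
\end{teo}

\begin{proof}
\emph{The weights.} Consider the formal power series $G(s):=\sum_{n\geq1}f(n)s^{n-1}$ and $u:=1/G$, so that $u(0)=1$. The product measure has generating function $\sum_Sz^S\prod_{x\in S}G(z_x)$, where $S$ runs over all sets of bins. One step of the dynamics replaces $z^S$ by $\nu_{|S|}(z)$. Hence invariance is equivalent to either of the identities
\begin{equation}
\label{eq:inv}
\sum_S\big(\nu_{|S|}(z)-z^S\big)\prod_{x\in S}G(z_x)=0,
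\qquad
\sum_S\big(\nu_{|S|}(z)-z^S\big)\prod_{x\notin S}u(z_x)=0.
\end{equation}
The term $S=\emptyset$ vanishes, and $\nu_1(z)=e_1(z)/L$ by symmetry.

Assume \eqref{eq:inv}. At $z=(s,0,\dots,0)$ the second identity reads $p_1(s)u(s)+p_2(s)=0$, with polynomials $p_1,p_2$ and $p_1(s)=\frac{L-1}Ls+O(s^2)$. So $u$ is rational, and \eqref{eq:inv} holds for rational functions. If $u$ had a pole $s_0\in\mathbb C$, then $G(s_0)=0$. The first identity at $z=(s,s_0,\dots,s_0)$ would give $(s_0-s)G(s)\equiv0$, which is false. Therefore $u$ is a polynomial, of degree $d$ say.

In the second identity the terms with $|S|=K$ have degree at most $K+d(L-K)$. If $d\geq2$, only $K=1$ contributes in degree $1+d(L-1)$, and we get
\[
\sum_x(\nu_1(z)-z_x)\prod_{y\neq x}z_y^d=0.
\]
This fails at $z=(0,1,\dots,1)$. Hence $u(s)=1-\theta s$ and $f(n)=\theta^{n-1}$, with $\theta=f(2)\geq0$.

\medskip
\emph{The rule.} For this $u$, \eqref{eq:inv} is equivalent to
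\[
\sum_{K=0}^L\nu_K(z)\sum_{j=0}^{L-K}\binom{L-j}{K}(-\theta)^je_j(z)=\prod_x\big(1+(1-\theta)z_x\big).
\]
Both sides have degree at most $L$. Taking the part of degree $n\leq L$ and dividing by $(L)_n$ gives
\[
\sum_{K+j=n}\frac{\nu_K(z)}{K!}\,\frac{(-\theta)^je_j(z)}{(L)_j}=\frac{(1-\theta)^ne_n(z)}{(L)_n}.
\]
These equations say exactly that $\nu=\nu^\theta$. This proves the first assertion.

\medskip
\emph{Negative coefficients.} Let $a(b)$ be $L^{|b|}$ times the coefficient of $z^b$ in $1/\Lambda(-z)$. We omit trailing zeros of $b$ and put $m:=L-1$. At $z=(Ls,Lt,0,\dots,0)$ we have $\Lambda(-z)=(1-s)(1-t)+st/m$, so
\begin{equation}
\label{eq:a}
a(i,j)=\sum_{k\geq0}\binom ik\binom jk\Big(-\frac1m\Big)^k.
\end{equation}
At the same point
\[
\theta\Lambda((1-\theta)z)+(1-\theta)\Lambda(-\theta z)=1+\frac Lm\,\theta(1-\theta)st.
\]
Divide by $\theta\Lambda(-\theta z)$. For $\theta>0$ and $i,j\geq1$ we see that the coefficient of $z_1^iz_2^j$ in \eqref{eq:nu} is a positive multiple of
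\begin{equation}
\label{eq:sg}
\theta\,a(i,j)+\frac Lm(1-\theta)\,a(i-1,j-1).
\end{equation}
We use three pairs with $i+j=L$. Since $a(m,1)=0$ and $a(m-1,0)=1$, admissibility forces $\theta\leq1$. Since
\[
a(m-1,2)=-\frac{(m-2)(m+1)}{2m^2},
\]
the value $\theta=1$ is not admissible for $L\geq4$. Finally,
\[
a(m-2,3)=-\frac{2(m-3)(m+1)(m+2)}{3m^3},
\qquad
a(m-3,2)=\frac{12+5m-m^2}{2m^2}
\]
are both negative for $m\geq7$. By \eqref{eq:sg}, no $\theta\in(0,1]$ is admissible for $L\geq8$.

\medskip
\emph{Existence.} For $L\geq3$ put $w_k:=L^k/(L)_k$. Expanding $1/(1-e_1+w_2e_2-w_3e_3+\cdots)$ gives
\[
a(1,1,1)=6-6w_2+w_3=\frac{(L-3)^2+3}{(L-1)(L-2)},
\qquad
a(2,1,1)=12-15w_2+2w_2^2+2w_3.
\]
Also $a(i)=1$ and $a(i,1)=1-i/m$. So $a(b)\geq0$ whenever $|b|\leq L\leq3$, which completes the proof of item 3.

In general the coefficient of $z^b$ in \eqref{eq:nu} equals
\[
\sum_{T\subseteq S(b)}\frac{(1-\theta)^{|T|}}{(L)_{|T|}}\Big(\frac\theta L\Big)^{|b|-|T|}a(b-\delta_T).
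\]
It is positive for small $\theta>0$ provided that $a(b^-)>0$. If $|b|\leq L\leq7$, then $|b^-|+K(b^-)\leq L$. Up to order, the possible $b^-$ with at least two non-zero entries are the following.
\[
\begin{array}{c|ccccc}
b^-&(i,1),\ i\leq L-3&(2,2)&(3,2)&(1,1,1)&(2,1,1)\\ \hline
L&4,\dots,7&6,\ 7&7&6,\ 7&7\\
a(b^-)&1-i/m&6/25,\ 13/36&1/12&3/5,\ 19/30&22/45
\end{array}
\]
All these values are positive, so every sufficiently small $\theta>0$ is admissible.
\end{proof}

\begin{re}
For $L=3$ the unique rule with uniform equilibrium is easy to describe. Two released balls go into the same bin with probability $2/3$. Three released balls go into the same bin with probability $2/3$, and otherwise into three different bins.

In \cite{Ca:Po} the law of $B$ may depend on the whole empirical measure of $\eta$. Theorem~\ref{teo:cl} does not cover that generality, but it covers the three classical statistics.
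\end{re}

\section{P\'olya urn occupancy models}
\label{sec:urn}

\subsection{Bose-Einstein statistics}

Let $X$ be uniform on the simplex $\{X\in[0,1]^L\colon\sum_xX_x=1\}$ and, given $X$, let $B$ be multinomial with parameters $K$ and $X$. We use the following standard facts. The vector $B$ is uniform on $\Omega_K$, which is the law of $K$ draws from a P\'olya urn started with one ball per bin. Given $B$, the vector $X$ is Dirichlet with parameters $B_x+1$. Thus
\begin{equation}
\label{eq:dir}
\EE(X_x|B)=\frac{B_x+1}{L+K},
\qquad
\EE(X_xX_y|B)=\frac{(B_x+1)(B_y+1+\ind(x=y))}{(L+K)(L+K+1)}.
\end{equation}
Write $X_A:=\sum_{x\in A}X_x$ and $B_A:=\sum_{x\in A}B_x$. The variable $B_A$ is beta-binomial, with
\begin{equation}
\label{eq:bb}
\Var(B_A)=\frac{K|A|(L-|A|)(L+K)}{L^2(L+1)}.
\end{equation}
Finally $\PP(B_x\geq1)=K/(K+L-1)$, and given this event $B-\delta_x$ is uniform on $\Omega_{K-1}$.

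From now on $P$ is the transition matrix of the GRBB process with this rule.

\subsection{The urn with one extra ball}

\begin{de}
\label{de:Q}
Fix $\rho\in(0,+\infty)^L$. From $\eta\neq0$ the chain $Q_\rho$ moves as follows. Choose $I$ uniformly in $S(\eta)$. Take independent variables $\tau_1,\dots,\tau_L$, where $\tau_I$ has density $te^{-t}$ and the others have density $e^{-t}$. Remove one ball from each non-empty bin. Send these balls independently to the bins, choosing bin $x$ with probability proportional to $\rho_x\tau_x$.
\end{de}

For $\rho=(1,\dots,1)$ the destinations are drawn from a P\'olya urn that starts with two balls for bin $I$ and one for every other bin. This reassignment depends on the set $S(\eta)$, so it is outside the scope of Theorem~\ref{teo:cl}.

\begin{teo}
\label{teo:ex}
For all $L\geq2$, $N\geq1$ and $\rho\in(0,+\infty)^L$, the chain $Q_\rho$ is irreducible on $\Omega_N$ and its invariant measure is proportional to $\rho^\eta=\prod_x\rho_x^{\eta_x}$.
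\end{teo}

\begin{proof}
We run the urn in continuous time, in the spirit of \cite{At:Ka}. Fix $\eta'\in\Omega_N$. Suppose that $\eta'=\eta^-+b$ with $b\in\Omega_K$, where $S=S(\eta)$ and $K=|S|$. Given $\tau$, the multinomial probability of $b$ equals
\[
K\int_0^\infty\prod_xe^{-t\rho_x\tau_x}\frac{(t\rho_x\tau_x)^{b_x}}{b_x!}\,\frac{dt}t.
\]
Put $s_x:=1/(1+t\rho_x)$. Averaging over $\tau$ and $I$ gives
\begin{equation}
\label{eq:Qint}
Q_\rho(\eta,\eta')=\int_0^\infty\prod_x(t\rho_x)^{b_x}s_x^{b_x+1}\sum_{y\in S}(b_y+1)s_y\,\frac{dt}t.
\end{equation}

Set $d_x:=\eta'_x+1-\eta_x$. This is a bijection from the predecessors $\eta$ of $\eta'$ to the vectors $d\in\Omega_L$ with $d_x\leq\eta'_x+1$ for all $x$. For $x\in S$ we have $d_x=b_x\leq\eta'_x$. For $x\notin S$ we have $d_x=b_x+1=\eta'_x+1$.

Let $G_x$ be independent with $\PP_t(G_x\geq k)=s_x^k$ for $k\in\integer_+$, and put $D_x:=\min(G_x,\eta'_x+1)$. Since $|b|=K$, we have $\rho^{\eta-\eta'}=\prod_x(t\rho_x)^{\ind(x\in S)-b_x}$. Also $t\rho_xs_x=1-s_x$. So \eqref{eq:Qint} yields
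\begin{equation}
\label{eq:sum}
\sum_\eta\rho^{\eta-\eta'}Q_\rho(\eta,\eta')
=\int_0^\infty\sum_{d\in\Omega_L}\PP_t(D=d)\sum_{y\colon d_y\leq\eta'_y}(d_y+1)s_y\,\frac{dt}t.
\end{equation}

For $0\leq k\leq\eta'_y$,
\[
t\frac{d}{dt}\PP_t(D_y\leq k)=-t\frac d{dt}s_y^{k+1}=(k+1)s_y\PP_t(D_y=k),
\]
and for all other $k$ this derivative is zero. Differentiate $\PP_t(|D|\leq L)$ one coordinate at a time, conditioning on the others. The result is the integrand of \eqref{eq:sum}, including the factor $1/t$.

As $t\to0$ we have $|D|\to N+L>L$ in probability, and as $t\to\infty$ we have $|D|\to0$. Hence \eqref{eq:sum} equals $1$, which is invariance.

The invariant measure has full support, so all states are recurrent. Every state leads to $N\delta_1$, so the chain is irreducible.
\end{proof}

Let $Q:=Q_{(1,\dots,1)}$, which is doubly stochastic. Under $Q(\eta,\cdot)$ the vector $\tau/\sum_x\tau_x$ has density $LX_S/K$ with respect to the law of $X$. By \eqref{eq:dir},
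\begin{equation}
\label{eq:om}
Q(\eta,\eta^-+B)=\omega\,P(\eta,\eta^-+B),
\qquad
\omega:=\frac{L(B_S+K)}{K(L+K)}\in\Big[\frac12,2\Big].
\end{equation}
In particular $P$ is irreducible too. For $B$ uniform on $\Omega_K$, \eqref{eq:bb} gives
\begin{equation}
\label{eq:vom}
\EE\omega=1,\qquad\Var\omega=\frac{Z(\eta)}{(L+1)(L+K)}\leq\frac{Z(\eta)}{L^2}.
\end{equation}

\section{Equilibrium properties of the Bose-Einstein dynamics}
\label{sec:eq}

Let $\pi$ be the invariant probability measure of $P$ on $\Omega_N$ and let $U$ be the uniform one. Put $h:=\pi/U$ and $g:=h-1$. For functions on any $\Omega_M$ we use
\[
\langle F,G\rangle:=\frac1{|\Omega_N|}\sum_{\eta\in\Omega_M}F(\eta)G(\eta),
\qquad
\Vert F\Vert^2:=\langle F,F\rangle,
\]
with the same normalization for every $M$. On $\Omega_N$ this is the $L^2(U)$ norm.

\begin{teo}
\label{teo:eq}
There are constants $c$, $C$ and $L_0$ such that, for all $L\geq L_0$ and $N\geq1$,
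\[
2\Vert\pi-U\Vert_{\mathrm{TV}}\leq\Vert g\Vert\leq\frac C{\sqrt{N+L}}.
\]
If $N\geq L\geq2$ then $\Vert g\Vert\geq c/\sqrt N$. If in addition $N\leq L^2$, then $\Vert\pi-U\Vert_{\mathrm{TV}}\geq c/\sqrt N$.
\end{teo}

\begin{re}
In particular $\sup_N\Vert\pi-U\Vert_{\mathrm{TV}}$ is of exact order $L^{-1/2}$. As $L\to\infty$, with $N$ varying arbitrarily, every statistic of the configuration has the same limit laws under $\pi$ as under $U$. Examples are the maximum load and the fluctuations of the empirical measure.
\end{re}

We compare $P$ with $Q$ through the Poisson equation of $Q$, as in the generator approach to Stein's method \cite{Ba}. A spectral gap inequality suffices at bounded density, but it loses powers of $N/L$. For $N\geq L$ we replace it by a second order estimate with no dependence on the density (Proposition~\ref{pro:H}). This is a parallel update counterpart of the Bochner-type identities of \cite{BCDP}.

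\subsection{Dirichlet form estimates}

For $F$ on $\Omega_M$, $M\geq1$, and $\xi\in\Omega_{M-1}$ define
\[
\bar F(\xi):=\frac1L\sum_yF(\xi+\delta_y),\qquad\nabla_xF(\xi):=F(\xi+\delta_x)-\bar F(\xi).
\]
Note that $\sum_x\nabla_xF=0$. We need the quadratic expressions
\[
\cD(F):=\sum_x\Vert\nabla_xF\Vert^2,\quad
\cE(F):=\langle F,F-QF\rangle,\quad
\Gamma F(\eta):=\sum_{\eta'}P(\eta,\eta')(F(\eta')-F(\eta))^2.
\]
Since $Q$ is doubly stochastic,
\[
\cE(F)=\frac1{2|\Omega_N|}\sum_{\eta,\eta'}Q(\eta,\eta')(F(\eta')-F(\eta))^2\leq2\Vert F\Vert^2.
\]
As $P\leq2Q$ entrywise, it follows that
\begin{equation}
\label{eq:bas}
\Vert F-PF\Vert^2\leq\langle1,\Gamma F\rangle\leq4\cE(F),\qquad\Vert PF\Vert^2\leq2\Vert F\Vert^2.
\end{equation}
Below $|\cdot|_2$ is the Euclidean norm of $\mathbb R^L$.

\begin{lemma}
\label{le:sm}
For every $M\geq1$ and every $F$ on $\Omega_M$, $\cD(PF)\leq C\cE(F)$.
\end{lemma}

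\begin{proof}
Fix $\xi\in\Omega_{M-1}$, let $S,K,Z$ refer to $\xi$, and put $\Gamma_x:=\Gamma F(\xi+\delta_x)$. We show that
\begin{equation}
\label{eq:loc}
\sum_x(\nabla_xPF(\xi))^2\leq C\sum_x\frac{\Gamma_x}{K(\xi+\delta_x)}.
\end{equation}
Each $\eta$ can be written as $\xi+\delta_x$ in $K(\eta)$ ways, so the lemma then follows from \eqref{eq:bas}.

Let $B$ be uniform on $\Omega_{K+1}$ and define
\[
Y:=F(\xi^-+B),\quad A_x:=\{B_x\geq1\},\quad\alpha:=\PP(A_x)=\frac{K+1}{K+L},\quad m_x:=\EE(Y|A_x)-\EE Y.
\]
Start the chain $P$ from $\xi+\delta_x$. After one step $F$ has the law of $Y$ if $x\notin S$, and the law of $Y$ given $A_x$ if $x\in S$. Hence $\Var Y\leq\Gamma_x$ for $x\notin S$, and $\Var(Y|A_x)\leq\Gamma_x$ for $x\in S$.

The indicators $\ind_{A_x}$ are exchangeable and negatively correlated. Their covariance matrix therefore has norm at most $\alpha-\PP(A_1\cap A_2)\leq\alpha$. Since $\alpha|m|_2^2=\Cov(Y,\sum_xm_x\ind_{A_x})$, we obtain
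\begin{equation}
\label{eq:bes}
|m|_2^2\leq\Var Y/\alpha.
\end{equation}

\emph{Case $K\leq L/2$.} The left hand side of \eqref{eq:loc} is at most $\sum_x(PF(\xi+\delta_x)-\EE Y)^2\leq|m|_2^2$. Since $Z\geq L/2$, \eqref{eq:bes} bounds this by $\frac4{K+1}\sum_{x\notin S}\Gamma_x$.

\emph{Case $K>L/2$.} Now $\alpha\geq1/3$, so $\Var(Y|A_x)\leq3\Gamma_x$ for all $x$. Let $\bar m$ be the average of the $m_x$, and put
\[
v_x:=m_x-\bar m,\qquad t:=\EE Y+\bar m,\qquad R:=\sum_xv_x\ind_{A_x}.
\]
Given $K(B)=k$, the set $S(B)$ is a uniform $k$-set. As $\sum_xv_x=0$,
\[
\EE(R^2|K(B)=k)=\frac{k(L-k)}{L(L-1)}|v|_2^2\leq\frac kL|v|_2^2.
\]
Apply the Cauchy-Schwarz inequality with weight $K(B)$ to $\alpha|v|_2^2=\EE[(Y-t)R]$. This gives
\[
\alpha^2L|v|_2^2\leq\EE[K(B)(Y-t)^2]=\alpha\sum_x\big(\Var(Y|A_x)+v_x^2\big).
\]
Since $\alpha L-1=K(L-1)/(K+L)\geq L/6$, we get $|v|_2^2\leq\frac{18}L\sum_x\Gamma_x$. By \eqref{eq:bes} we also have $Z\bar m^2\leq\frac3L\sum_{x\notin S}\Gamma_x$. The left hand side of \eqref{eq:loc} is at most $\sum_x(PF(\xi+\delta_x)-t)^2\leq|v|_2^2+Z\bar m^2$, and \eqref{eq:loc} follows.
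\end{proof}

\begin{lemma}
\label{le:en}
We have $\displaystyle\cE(g)\leq\frac8{N+L-1}+\frac8L\Vert g\Vert^2$.
\end{lemma}

\begin{proof}
Invariance of $\pi$ gives $\langle h,h-Ph\rangle=0$, so $\cE(g)=\cE(h)=\langle h,(P-Q)h\rangle$. By \eqref{eq:om} and \eqref{eq:vom}, $|(P-Q)h|\leq\sqrt{Z\,\Gamma h}/L$. The Cauchy-Schwarz inequality and \eqref{eq:bas} give $\cE(h)\leq4U(h^2Z)/L^2$. Now use $h^2\leq2+2g^2$ and $U(Z)=L(L-1)/(N+L-1)$.
\end{proof}

The next lemma controls the configurations with few non-empty bins.

\begin{lemma}
\label{le:few}
For every $k\geq1$ there is $C_k$, depending only on $k$, such that for $N>k$ and $F$ on $\Omega_N$
\[
\Vert\ind(K\leq k)F\Vert^2\leq8\cE(F)+\frac{C_k}L\Vert F\Vert^2.
\]
\end{lemma}

\begin{proof}
Fix $\eta'$ and $j\leq k$. We count the $\eta$ with $K(\eta)=j$ and $P(\eta,\eta')>0$. If there is one, then $K(\eta')\leq2j$, so $\eta'-\eta^-$ takes at most $(2j)^j$ values. Since $N>j$ we have $\eta^-\neq0$. Given $\eta^-$, there are thus at most $L^{j-1}$ choices for the $j$-set $S(\eta)\supseteq S(\eta^-)$. Finally $P(\eta,\eta')=1/|\Omega_j|\leq j!/L^j$.

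Therefore $\sum_{\eta\colon K(\eta)\leq k}P(\eta,\eta')\leq C_k/(2L)$ for a suitable $C_k$. By Jensen's inequality $\Vert\ind(K\leq k)PF\Vert^2\leq C_k\Vert F\Vert^2/(2L)$. We conclude by writing $F=(F-PF)+PF$ and using \eqref{eq:bas}.
\end{proof}

\subsection{The Poisson equation}

In this subsection $N\geq2$ and $\varphi$ is a function on $\Omega_N$. Let $V:=(\nabla_x\varphi)_{x=1}^L$, a vector valued function on $\Omega_{N-1}$ with $\sum_xV_x=0$.

Given $\zeta\in\integer_+^L$ with $k:=N-1-|\zeta|\geq0$, take $(X,B)$ as in Section~\ref{sec:urn} with $k$ balls, and put $V':=V(\zeta+B)$. For a set $A$ of bins define
\[
J_x(\zeta):=\EE\big[X_x(V'_x-X\cdot V')\big],
\qquad
\sigma(\zeta,A):=\sum_y\Var V'_y+\sum_{x\in A}(\EE V'_x)^2.
\]
Observe that
\begin{equation}
\label{eq:min}
\sigma(\zeta,A)\leq\EE|V'-d|_2^2\quad\text{for every $d\in\mathbb R^L$ vanishing on $A$.}
\end{equation}
The mean of $\varphi$ after adding $k+1$ balls to $\zeta$, given $X$, is the polynomial
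\[
\Phi_\zeta(X):=\sum_{x_0,\dots,x_k}X_{x_0}\cdots X_{x_k}\,\varphi(\zeta+\delta_{x_0}+\dots+\delta_{x_k}).
\]
On the simplex it satisfies
\begin{equation}
\label{eq:Phi}
\Phi_\zeta=\EE[\bar\varphi(\zeta+B)+X\cdot V'\,|X],
\qquad
(\partial_x-\partial_y)\Phi_\zeta=(k+1)\EE[V'_x-V'_y\,|X].
\end{equation}

\begin{lemma}
\label{le:J}
We have $\EE[(LX_x-1)\Phi_\zeta]=(k+1)J_x(\zeta)$ and $\sum_{x\in A}J_x(\zeta)^2\leq C\sigma(\zeta,A)/L^2$.
\end{lemma}

\begin{proof}
Let $x\neq y$. The function $X_xX_y\Phi_\zeta$ vanishes at both ends of every chord of the simplex with direction $\delta_x-\delta_y$. Integrating its derivative along these chords gives
\[
\EE[(X_x-X_y)\Phi_\zeta]=\EE[X_xX_y(\partial_x-\partial_y)\Phi_\zeta].
\]
Summing over $y$ and using \eqref{eq:Phi} proves the first claim.

Write $V'=v+Y$ with $v:=\EE V'$. Since $\sum_yv_y=0$ and $\EE(X_xX_y)=\frac{1+\ind(x=y)}{L(L+1)}$,
\[
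J_x=\frac{v_x}{L+1}+\EE(X_xY_x)-\EE(X_x\,X\cdot Y).
\]
Now $\EE X_x^2\leq2/L^2$ and $\EE(X_x^2|X|_2^2)\leq24/L^3$. Hence
\[
J_x^2\leq\frac C{L^2}\Big(v_x^2+\EE Y_x^2+\frac1L\EE|Y|_2^2\Big),
\]
and we sum over $x\in A$.
\end{proof}

For $\xi\in\Omega_{N-1}$ let $d(\xi)$ be the vector with entries $\ind(\xi_x>0)V_x(\xi)$, and put
\[
H_0(\xi):=\sum_{x\notin S(\xi)}V_x(\xi)^2,\quad
H_1(\xi):=\sum_{\xi'}Q(\xi,\xi')|V(\xi')-d(\xi)|_2^2,\quad
H:=\langle1,H_0+H_1\rangle.
\]
Since $H_0=|V-d|_2^2$, the triangle inequality gives
\begin{equation}
\label{eq:HE}
\sum_x\cE(V_x)\leq H.
\end{equation}
Thus $H$ controls the increments of the gradient of $\varphi$, together with its components at the empty bins. It also controls the difference between the two dynamics.

\begin{lemma}
\label{le:PQ}
For every $F$ on $\Omega_N$, $|\langle F,(P-Q)\varphi\rangle|\leq C\sqrt H\,\big\Vert F\sqrt{Z/(LK)}\big\Vert$.
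\end{lemma}

\begin{proof}
Fix $\eta\in\Omega_N$, let $S,K,Z$ refer to $\eta$, and put $\sigma(\eta):=\sigma(\eta^-,S^c)$. Lemma~\ref{le:J} with $\zeta=\eta^-$ and $k=K-1$ gives
\[
(P-Q)\varphi(\eta)=\EE\Big[\Big(1-\frac{LX_S}K\Big)\Phi_\zeta\Big]
=\frac1K\sum_{x\notin S}\EE[(LX_x-1)\Phi_\zeta]=\sum_{x\notin S}J_x(\zeta).
\]
So $|(P-Q)\varphi|\leq C\sqrt{Z\sigma}/L$. By the Cauchy-Schwarz inequality it is enough to prove $\langle K,\sigma\rangle\leq6LH$.

Take $y\in S$ and $\xi:=\eta-\delta_y$. The vector $d(\xi)$ vanishes on $S^c$, so it can be used in \eqref{eq:min}. If $\eta_y=1$, then $\zeta+B$ has law $P(\xi,\cdot)$, and $\sigma(\eta)\leq2H_1(\xi)$. If $\eta_y\geq2$, then $\zeta+B$ has law $P(\xi,\cdot)$ conditioned on bin $y$ receiving a ball. This event has probability at least $K(\xi)/(2L)$, so $\sigma(\eta)\leq4LH_1(\xi)/K(\xi)$.

For a given $\xi$, the first case occurs for $Z(\xi)$ values of $y$ and the second for $K(\xi)$ values. Summing over all pairs $(\eta,y)$ gives $\sum_\eta K(\eta)\sigma(\eta)\leq6L\sum_\xi H_1(\xi)$.
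\end{proof}

\begin{pro}
\label{pro:H}
There is a constant $L_1$ such that, for $L\geq L_1$ and $\psi:=\varphi-Q\varphi$,
\[
H\leq C\big(\Vert\psi\Vert^2+\cD(\psi)\big).
\]
\end{pro}

\begin{proof}
\emph{Adding one ball.} Fix $\xi\in\Omega_{N-1}$, let $S,K,Z$ refer to $\xi$, and take $\zeta=\xi^-$, so that $k=K\geq1$. For $x\in S$ the added ball does not move, and
\[
Q\varphi(\xi+\delta_x)=Q\bar\varphi(\xi)+QV_x(\xi).
\]
For $x\notin S$ define $R_x(\xi):=Q\varphi(\xi+\delta_x)-Q\bar\varphi(\xi)$. We claim that for large $L$
\begin{equation}
\label{eq:R}
\Big(\sum_{x\notin S}R_x(\xi)^2\Big)^{1/2}\leq\frac34\sqrt{H_1(\xi)}.
\end{equation}

By \eqref{eq:Phi} and Lemma~\ref{le:J},
\begin{align*}
R_x&=\EE\Big[\frac{L(X_S+X_x)}{K+1}\Phi_\zeta\Big]-\EE\Big[\frac{LX_S}K\Phi_\zeta\Big]+\EE\Big[\frac{LX_S}K\,X\cdot V'\Big]\\
&=J_x-\frac1K\sum_{y\in S}J_y+\EE\Big[\frac{LX_S}K\,X\cdot V'\Big]
=J_x+\sum_y\EE(\beta_yV'_y),
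\end{align*}
where
\[
\beta_y:=\frac1K\EE\big[X_y\big((L+1)X_S-\ind(y\in S)\big)\,\big|B\big].
\]
The moments of $X$ give $\EE\beta_y=1/L$ for every $y$. Since $\sum_yV'_y=0$, we conclude that
\begin{equation}
\label{eq:Rc}
R_x=J_x+\sum_y\Cov(\beta_y,V'_y).
\end{equation}

By \eqref{eq:dir}, with $\omega$ as in \eqref{eq:om},
\[
\beta_y=\frac{B_y+1}{L+K}\,\gamma_y,
\qquad
\gamma_y:=\omega\Big(1+\frac K{L(L+K+1)}\Big)-\frac{\ind(y\in S)}{L+K+1}.
\]
Thus $|\gamma_y-\omega|\leq1/L$. As $\omega$ is bounded, \eqref{eq:vom} implies $\EE(\gamma_y-1)^4\leq C/L$. The $j$-th factorial moment of $B_y$ is at most $K^j\EE X_y^j\leq j!$, so $\EE(B_y+1)^4\leq C$. Hence
\[
Z\sum_y\EE\Big(\beta_y-\frac{B_y+1}{L+K}\Big)^2\leq\frac C{\sqrt L}.
\]
On the other hand, by \eqref{eq:bb},
\[
Z\sum_y\Var\Big(\frac{B_y+1}{L+K}\Big)\leq\frac{ZK}{L(L+K)}\leq\frac14.
\]
Together these give $(Z\sum_y\Var\beta_y)^{1/2}\leq\frac12+CL^{-1/4}$. By \eqref{eq:Rc} and Lemma~\ref{le:J},
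\[
\Big(\sum_{x\notin S}R_x^2\Big)^{1/2}\leq\Big(\frac12+CL^{-1/4}\Big)\sqrt{\sigma(\zeta,S^c)}.
\]
By \eqref{eq:min} and $P\leq2Q$ we have $\sigma(\zeta,S^c)\leq2H_1(\xi)$. Since $1/\sqrt2<3/4$, the claim \eqref{eq:R} follows.

\medskip
\emph{The energy inequality.} For every $x$,
\[
\psi(\xi+\delta_x)=(\bar\varphi-Q\bar\varphi)(\xi)+V_x(\xi)-\ind(x\in S)QV_x(\xi)-\ind(x\notin S)R_x(\xi).
\]
Multiply by $V_x(\xi)$ and sum over $x$. The first term on the right disappears, and by \eqref{eq:R}
\[
\sum_xV_x\nabla_x\psi=|V|_2^2-d\cdot QV-\sum_{x\notin S}V_xR_x\geq|V|_2^2-d\cdot QV-\frac38(H_0+H_1).
\]
Now $H_0+H_1=|V|_2^2+Q(|V|_2^2)-2d\cdot QV$, and $Q$ is doubly stochastic on $\Omega_{N-1}$. So $\langle1,|V|_2^2-d\cdot QV\rangle=H/2$, and summing over $\xi$ gives
\begin{equation}
\label{eq:H8}
\frac H8\leq\sum_x\langle V_x,\nabla_x\psi\rangle.
\end{equation}

\medskip
\emph{Summation by parts.} Put $W_x:=PV_x$, so that $\sum_xW_x=0$. By \eqref{eq:bas} and \eqref{eq:HE},
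\begin{equation}
\label{eq:VW}
\sum_x\Vert V_x-W_x\Vert^2\leq4H.
\end{equation}
Define $\Delta(\eta):=\sum_{x\in S(\eta)}W_x(\eta-\delta_x)$ on $\Omega_N$. Then $\sum_x\langle W_x,\nabla_x\psi\rangle=\langle\Delta,\psi\rangle$. Expanding the square,
\[
\sum_{\eta\in\Omega_N}\Delta(\eta)^2
=\sum_{\xi\in\Omega_{N-1}}\sum_{x\notin S(\xi)}W_x(\xi)^2
+\sum_{\chi\in\Omega_{N-2}}\sum_{x,y}W_x(\chi+\delta_y)W_y(\chi+\delta_x).
\]
Because $\sum_xW_x=0$, the last sum over $x,y$ equals $\sum_{x,y}\nabla_yW_x(\chi)\nabla_xW_y(\chi)$. This is at most $\sum_{x,y}(\nabla_yW_x(\chi))^2$. Using \eqref{eq:VW}, Lemma~\ref{le:sm} and \eqref{eq:HE}, we obtain
\[
\Vert\Delta\Vert^2\leq2\langle1,H_0\rangle+8H+\sum_x\cD(PV_x)\leq CH.
\]
Inserting $V=(V-W)+W$ in \eqref{eq:H8} now gives $H/8\leq2\sqrt{H\cD(\psi)}+C\sqrt H\,\Vert\psi\Vert$, which proves the proposition.
\end{proof}

\subsection{Proof of Theorem~\ref{teo:eq}}

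The inequality $2\Vert\pi-U\Vert_{\mathrm{TV}}=U(|g|)\leq\Vert g\Vert$ is Cauchy-Schwarz.

\medskip
\emph{Upper bound for $N\leq L$.} Morris \cite[Theorem~3]{Mo} proved that the rate one zero-range process on the complete graph, with $L$ sites and $N$ particles, has relaxation time at most $C(1+N/L)^2$. Its invariant measure is $U$ and its Dirichlet form is $\frac L{L-1}\cD$. Thus $\Var_U(F)\leq C\cD(F)$ for $N\leq L$. By \eqref{eq:bas} and Lemmas~\ref{le:sm} and \ref{le:en},
\[
\Vert g\Vert^2\leq2\Vert g-Pg\Vert^2+2\Var_U(Pg)\leq C\cE(g)\leq\frac CL\big(1+\Vert g\Vert^2\big).
\]
For large $L$ this gives $\Vert g\Vert^2\leq C/L$.

\medskip
\emph{Upper bound for $N\geq L$.} Let $\psi:=Pg-U(Pg)$. Since $Q$ is irreducible with invariant measure $U$, there is $\varphi$ with $\varphi-Q\varphi=\psi$. By \eqref{eq:bas} and Lemma~\ref{le:sm} we have $\Vert\psi\Vert^2+\cD(\psi)\leq C\Vert g\Vert^2$. Proposition~\ref{pro:H} then gives $H\leq C\Vert g\Vert^2$.

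By invariance of $\pi$ and Lemma~\ref{le:PQ},
\[
\langle g,Pg\rangle=\langle h,\psi\rangle=\langle h,(P-Q)\varphi\rangle\leq C\Vert g\Vert\,\big\Vert h\sqrt{Z/(LK)}\big\Vert.
\]
By \eqref{eq:bas} the left hand side is at least $\Vert g\Vert^2-2\Vert g\Vert\sqrt{\cE(g)}$. Therefore
\begin{equation}
\label{eq:fin}
\Vert g\Vert^2\leq C\Big(\cE(g)+\frac1LU(Z/K)+U(g^2/K)\Big).
\end{equation}
We have $U(K=j)=\binom Lj\binom{N-1}{j-1}/|\Omega_N|$. Vandermonde's identity gives
\[
U\Big(\frac Z{K+1}\Big)=\frac1{|\Omega_N|}\sum_j\binom L{j+1}\binom{N-1}{N-j}=\frac{L-1}{N+1},
\]
so $U(Z/K)\leq2L/N$. Split the last term of \eqref{eq:fin} according to whether $K\leq k$. By Lemmas~\ref{le:few} and \ref{le:en}, for $1\leq k<N$,
\[
\Vert g\Vert^2\leq C\Big(\frac1N+\Big(\frac1k+\frac{1+C_k}L\Big)\Vert g\Vert^2\Big),
\]
with $C$ independent of $k$. Choose first $k$, and then $L_0>k$, so large that the coefficient of $\Vert g\Vert^2$ on the right is at most $1/2$ for $L\geq L_0$. Then $\Vert g\Vert^2\leq C/N$.

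\medskip
\emph{Lower bounds.} Let $N\geq L\geq2$, let $P^*$ be the transpose of $P$, and put $u:=P^*1-1$. Since $P^*h=h$, we have $u=g-P^*g$. Writing $\Vert\cdot\Vert_p$ for the $L^p(U)$ norm and using \eqref{eq:bas},
\begin{equation}
\label{eq:u}
\Vert u\Vert\leq3\Vert g\Vert,\qquad\Vert u\Vert_1\leq2\Vert g\Vert_1=4\Vert\pi-U\Vert_{\mathrm{TV}}.
\end{equation}

We test $u$ against the number $Z$ of empty bins. Fix $\eta$ and let $B$ be uniform on $\Omega_K$. The event $B_x=0$ has probability $(L-1)/(L+K-1)$, and given this event $B_S$ has mean $K(K-\ind(x\in S))/(L-1)$. Hence
\[
\EE[(\omega-1)\ind(B_x=0)]=\frac{K-L\ind(x\in S)}{(L+K)(L+K-1)}.
\]
Sum over the bins with $\eta_x\leq1$. If $K_2$ is the number of bins with at least two balls, we obtain
\[
(Q-P)Z=\frac{ZK_2}{(L+K)(L+K-1)}.
\]
Counting the configurations with $\eta_1=0$ and $\eta_2\geq2$ gives
\[
U(ZK_2)=\frac{L(L-1)^2N(N-1)}{(N+L-1)(N+L-2)(N+L-3)}\geq\frac{cL^3}N.
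\]
Put $\mu:=U(Z)\leq L^2/N$. As $UQ=U$ and $U(u)=0$, it follows that
\begin{equation}
\label{eq:test}
|\langle u,Z-\mu\rangle|=U\big((Q-P)Z\big)\geq cL/N.
\end{equation}

Under $U$ the variable $Z$ is hypergeometric. By \cite[Theorem~4]{Ho}, the mean of a convex function of $Z$ is at most the corresponding mean for sampling with replacement. The binomial moments then give
\[
\Vert Z-\mu\Vert^2\leq\mu,\qquad\Vert Z-\mu\Vert_4^4\leq\mu+3\mu^2.
\]
The first bound and \eqref{eq:test} give $\Vert u\Vert\geq c/\sqrt N$, so $\Vert g\Vert\geq c/\sqrt N$ by \eqref{eq:u}.

If $N\leq L^2$, the second bound gives $\Vert Z-\mu\Vert_4\leq CL/\sqrt N$. H\"older's inequality and \eqref{eq:test} then give $\Vert u\Vert_{4/3}\geq c/\sqrt N$. On the other hand, by \eqref{eq:vom} and \eqref{eq:bas},
\[
\Vert u\Vert^2=\langle1,(P-Q)u\rangle\leq\frac{\sqrt\mu}L\langle1,\Gamma u\rangle^{1/2}\leq\frac C{\sqrt N}\Vert u\Vert.
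\]
The interpolation inequality $\Vert u\Vert_{4/3}^2\leq\Vert u\Vert_1\Vert u\Vert$ now yields $\Vert u\Vert_1\geq c/\sqrt N$. By \eqref{eq:u} this completes the proof. \qed

\end{document}
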